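\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbE}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\W}{\boldsymbol{\mathcal W}}
\newcommand{\bP}{\mathbf P}
\newcommand{\bX}{\mathbf X}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Universality of the spectral distribution of wavelet random matrices for ergodic self-similar sources with finite variance}
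\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear mixtures of i.i.d.\ self-similar sources with stationary increments, finite variance and random Hurst exponents. We assume that the sample variance of the increments of a source is consistent, as it is under ergodicity. If the dimension is at most proportional to the sample size and the coordinates matrix is bounded, we prove that the wavelet random matrix at any fixed scale has asymptotically the same empirical spectral distribution as for fractional Brownian sources. No weak dependence condition or higher moment is required, and neither the consistency assumption nor self-similarity in law can be dropped. Over diverging scales and for well-conditioned coordinates, the wavelet log-eigenvalues recover an arbitrary Hurst distribution exactly when the limiting ratio of dimension to effective sample size is at most one. Universality also holds for every centered square-integrable observable of a probability-preserving action of the affine group with ergodic translations, including horocycle flows. The proof rests on a sum-product argument in the affine group.
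\end{abstract}

\section{Introduction}

A stochastic process is \textit{self-similar} if a change of time unit affects its law only through a power of the scale factor. That power is its \textit{Hurst exponent}. A \textit{wavelet random matrix} (WRM) collects the second sample moments of the wavelet coefficients $\mathcal D(a,k)\in\bbR^p$ of a $p$-variate signal at one scale $a$, namely,
\begin{equation}\label{e:W}
\W_n=\frac1N\sum_{k=1}^N\mathcal D(a,k)\,\mathcal D(a,k)^\top ,\qquad N\sim\frac na .
\end{equation}
Here $n$ is the sample size and $N$ is the \textit{effective sample size}. The empirical spectral distribution (e.s.d.) of a random matrix is called \textit{universal} if it asymptotically agrees with the one produced by Gaussian data with the same covariance.

In this paper, we show that scale invariance is itself a cause of universality. The measurements are
\begin{equation}\label{e:Y}
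Y(t)=\bP(n)\big(X_1(t),\hdots,X_p(t)\big)^\top,\qquad t=1,\hdots,n.
\end{equation}
The sources $X_i$ are i.i.d.\ and self-similar, with stationary increments, finite variance, and exponents drawn from a \textit{Hurst distribution} $\pi(dH)$. The only further condition on a source is that the sample variance of its increments be consistent. Our main result (Theorem \ref{t:main}) states that, for a fixed scale, $p=O(N)$ and bounded $\bP(n)$, the e.s.d.\ of $\W_n$ is asymptotically the one obtained from fractional Brownian motions (fBms). Thus, under scale invariance, a law of large numbers in dimension one implies universality in high dimensions.

The model \eqref{e:Y} with fBm sources is due to Abry, Didier, Orejola and Wendt (2024). For finitely supported $\pi(dH)$ and $p=o(\sqrt N)$, they prove that the rescaled log-eigenvalues of $\W_n$ reveal $\pi(dH)$ over large scales. On that basis, Abry et al.\ (2025) build a consistent clustering algorithm for the Hurst modes. They close by asking how far the theory extends beyond conditionally Gaussian measurements. We answer this question, at the level of the e.s.d., for i.i.d.\ self-similar sources with finite variance. In particular, the log-eigenvalue law holds for every $\pi(dH)$ and up to $p\sim N$, and this range is exact (Theorem \ref{t:hurst}).

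\medskip

The work draws on two subjects: $(i)$ random matrices under dependence; $(ii)$ growth of sets in groups.

For matrices with independent rows, the usual route to universality is the concentration of all quadratic forms in a row (Bai and Zhou (2008), Pajor and Pastur (2009), Yaskov (2016)). This property is sufficient, though not necessary (Adamczak (2011)). For stationary rows, the closest result to ours is that of Merlev\`ede and Peligrad (2016). It allows long memory and only needs two moments, but it requires \textit{regularity}: the remote past must not affect conditional means and covariances. Functions of i.i.d.\ variables are treated by Banna, Merlev\`ede and Peligrad (2015); see also Banna, Dabo and Merlev\`ede (2026) on nonlinear models. These results rely on a continual supply of fresh randomness along each row. An ergodic self-similar process need not have any, since it can be a function of its own remote past (Section \ref{s:horo}). On the other hand, stationarity and ergodicity alone do not imply universality, even for uncorrelated signs (Proposition \ref{p:sharp}).

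What scale invariance provides is a different property. Let $\xi_1,\hdots,\xi_N$ be consecutive coefficients of one source with respect to a smooth band-pass filter. We prove that, for every $\varepsilon>0$,
\begin{equation}\label{e:deloc}
\sup_{\nu_1^2+\hdots+\nu_N^2=1}\ \bbP\Big(\Big|\sum_{k=1}^N\nu_k\xi_k\Big|\ge\varepsilon\sqrt N\Big)=o\Big(\frac1N\Big).
\end{equation}
Chebyshev's inequality gives $O(1/N)$, and for general stationary ergodic sequences nothing better is true. The gain in \eqref{e:deloc} is the central new fact of the paper. Its origin is as follows. A template of length $N$ has about $N^2$ distinguishable shifted and dilated copies. If it had probability of order $1/N$ of being correlated with the path, then so would each copy, and the path would be correlated with about $N$ of them. These copies would form an approximate subgroup of the \textit{affine group} which is discrete and yet spread over a two-dimensional region. We show that no such set exists.

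This last step belongs to the circle of ideas started by Elekes (1997), in which affine maps with many coincident quotients are shown to concentrate on a line; see Petridis et al.\ (2022) for quantitative bounds. Those results concern exact coincidences, whereas ours hold only up to $O(1/N)$ and we cannot afford to lose more than a constant factor. We use the nearest-neighbor device of Solymosi (2005), which Breuillard and Green (2012) applied to approximate groups, together with the Balog--Szemer\'edi--Gowers argument in metric form (cf.\ Tao (2008)). The passage from \eqref{e:deloc} to universality uses Lindeberg replacement and resolvent methods (cf.\ Chatterjee (2006), Yaskov (2016)). We give it in full so as to accommodate random exponents and the matrix $\bP(n)$.

Section \ref{s:prelim} fixes the notation and assumptions. Section \ref{s:main} states the main results, and Section \ref{s:app} applies them to Hurst modes and to horocycle flows. Section \ref{s:conc} discusses what remains open. The proofs are in the Appendix.

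\section{Preliminaries and assumptions}\label{s:prelim}

For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_1$ is the trace norm. For vectors and functions, $\|\cdot\|$ is the Euclidean or $L^2$ norm. We write $\ip yv=\int y\bar v$ and $\widehat v(\omega)=\int e^{-i\omega t}v(t)dt$. The class $\mathcal S_0$ consists of the functions whose Fourier transforms are smooth and compactly supported in $\bbR\setminus\{0\}$. The e.s.d.\ of a symmetric $p\times p$ matrix $M$ is $\mu_M=p^{-1}\sum_\ell\delta_{\lambda_\ell(M)}$, and $d(\cdot,\cdot)$ is the bounded Lipschitz distance between probability measures.

\subsection{Wavelet random matrices}

\noindent{\sc Assumption $(W)$}: The functions $\phi$ and $\psi$ are real, bounded and compactly supported, with $\int\psi=0$, $\int\psi^2=1$ and $\sum_{\ell\in\bbZ}\phi(t-\ell)=1$ a.e.

\medskip

The Haar and Daubechies systems satisfy $(W)$. At a dyadic scale $a=a(n)\ge1$, the wavelet coefficients of discrete-time measurements are
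\[
\mathcal D(a,k)=\sum_{\ell\in\bbZ}Y(\ell)\;a^{-1/2}\int_\bbR\phi(t-\ell)\,\psi(t/a-k)\,dt .
\]
In \eqref{e:W}, we use the $N$ consecutive shifts for which only observed values of $Y$ enter, and relabel them $1,\hdots,N$. Our $a$ corresponds to $a(n)2^j$ in Abry et al.\ (2025).

\subsection{Measurements and assumptions}

\noindent{\sc Assumption $(A1)$}: The exponent $\cH$ has an arbitrary distribution $\pi(dH)$ on $(0,1)$. The real process $\{X(t)\}_{t\in\bbR}$ is measurable, $X(0)=0$ and $\bbE[X(1)^2\mid\cH]=1$. Conditionally on $\cH=H$,
\begin{equation}\label{e:ss}
\big\{\alpha^{-H}\big(X(\alpha t+\beta)-X(\beta)\big)\big\}_{t\in\bbR}\stackrel{\textnormal{f.d.d.}}=\{X(t)\}_{t\in\bbR},\qquad\alpha>0,\ \beta\in\bbR.
\end{equation}

\noindent{\sc Assumption $(A2)$}: As $n\to\infty$, $\ n^{-1}\sum_{k=1}^n\big(X(k)-X(k-1)\big)^2\stackrel\bbP\to1$.

\medskip

\noindent{\sc Assumption $(A3)$}: The measurements are given by \eqref{e:Y}, where $(\cH_i,X_i)$, $i\ge1$, are independent copies of $(\cH,X)$, and the $p\times p$ matrix $\bP(n)$ is independent of them.

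\medskip

\noindent{\sc Assumption $(A4)$}: As $n\to\infty$, $N\to\infty$ and $p=p(n)=O(N)$.

\medskip

\noindent{\sc Assumption $(A5)$}: As $n\to\infty$, $a\to\infty$, $p\to\infty$ and $p/N\to c\in[0,\infty)$. The matrix $\bP(n)$ is invertible, and $\log\|\bP(n)^{\pm1}\|/\log a\stackrel\bbP\to0$.

\medskip

Under $(A1)$ and given $\cH$, the source is centered and has the covariance of a standard fBm. Assumption $(A2)$ holds whenever the increments are ergodic given $\cH$. This covers fBm, the Rosenblatt process and Hermite processes of every order (see Pipiras and Taqqu (2017)). Assumption $(A5)$ is needed only for the statements on log-eigenvalues.

Given the exponents, let $B_i$, $i\ge1$, be standard fBms with exponents $\cH_i$, independent of one another, of the sources and of $\bP(n)$. We write $\widetilde\W_n$ for the WRM obtained by putting $B_i$ in place of $X_i$ in \eqref{e:Y}.

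\subsection{The affine group}

Let $G$ be the group of maps $g(t)=\alpha t+\beta$, $\alpha>0$, under composition. We identify $g$ with the point $(\alpha,\beta)$ of the plane, and use the Euclidean distance and the Lebesgue measure $\Leb$, also written $dg$. The group acts unitarily on $L^2(\bbR)$ by $U_gv=\alpha^{-1/2}\,v\circ g^{-1}$.

\begin{definition}
A \textit{scale-invariant system} is a standard probability space with a measurable family of probability-preserving bijections $\tau_g$, $g\in G$, such that $\tau_{gh}=\tau_h\circ\tau_g$. Its \textit{translation flow} is $T_t=\tau_{(1,t)}$.
\end{definition}

\section{Main results}\label{s:main}

We begin with the universality theorem.

\begin{theorem}\label{t:main}
Suppose $(W)$ and $(A1-A4)$ hold, and that $\|\bP(n)\|=O_\bbP(1)$.
\begin{itemize}
\item[$(i)$] If the scale $a$ is fixed, then
\begin{equation}\label{e:main}
d\big(\mu_{\W_n},\mu_{\widetilde\W_n}\big)\stackrel\bbP\to0,\qquad n\to\infty .
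\end{equation}
\item[$(ii)$] If $a\to\infty$, then \eqref{e:main} holds after each $X_i$ and $B_i$ is divided by $a^{\cH_i+1/2}$.
\end{itemize}
\end{theorem}

Both hypotheses on the source are needed.

\begin{proposition}\label{p:sharp}
Take the Haar system, $a=2$, $\bP(n)=I$ and i.i.d.\ sources.
\begin{itemize}
\item[$(i)$] If $(A1)$ holds and $(A2)$ fails, then \eqref{e:main} fails for $p=\lfloor cN\rfloor$ and every small enough $c>0$.
\item[$(ii)$] There is a discrete-time source with stationary ergodic $\pm1$ increments and with the covariance of Brownian motion for which \eqref{e:main} fails when $p=\lfloor N/2\rfloor$.
\end{itemize}
\end{proposition}

So, among the sources in $(A1)$, assumption $(A2)$ is \textit{equivalent} to the validity of \eqref{e:main} for all wavelets, fixed scales and dimensions $p=O(N)$. Also, self-similarity of the covariance cannot replace self-similarity in law.

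We next consider large scales. As in Abry et al.\ (2025), define the \textit{wavelet log-eigenvalues}
\[
\widehat H_\ell=\frac{\log\lambda_\ell(\W_n)}{2\log a}-\frac12\in[-\infty,\infty),\qquad\ell=1,\hdots,p .
\]

\begin{theorem}\label{t:hurst}
Suppose $(W)$ and $(A1-A5)$ hold. For every $h\in\bbR$ that is not an atom of $\pi(dH)$,
\begin{equation}\label{e:hurst}
\frac1p\,\#\{\ell:\widehat H_\ell>h\}\stackrel\bbP\to\min\Big\{\bbP(\cH>h),\frac1c\Big\},\qquad n\to\infty,
\end{equation}
where $1/0=\infty$. In particular, $p^{-1}\sum_\ell\delta_{\widehat H_\ell}$ converges weakly in probability to $\pi(dH)$ if and only if $c\le1$.
\end{theorem}

When $c>1$, the log-spectrum therefore displays exactly the upper $1/c$ fraction of the Hurst distribution.

The mechanism behind Theorem \ref{t:main} is not tied to wavelets, or even to linear functionals of the path.

\begin{theorem}\label{t:flow}
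Consider a scale-invariant system whose translation flow is ergodic, and let $f$ be a real, centered, square-integrable function on it. Let $z_1,\hdots,z_p$ be independent random points of the system, and set
\[
\bX=N^{-1/2}\big(f(T_kz_i)\big)_{i\le p,\,k\le N}.
\]
Let $\widetilde\bX$ be an independent centered Gaussian matrix with the same covariance. If $N\to\infty$, $p=O(N)$, and the deterministic $p\times p$ matrices $\bP$ have bounded norm, then
\[
d\big(\mu_{\bP\bX\bX^\top\bP^\top},\,\mu_{\bP\widetilde\bX\widetilde\bX^\top\bP^\top}\big)\stackrel\bbP\to0 .
\]
\end{theorem}

\begin{remark}\
\begin{itemize}
\item[$(i)$] If the variables $f\circ T_k$ are orthonormal and $p/N\to c\in(0,\infty)$, Theorem \ref{t:flow} gives the Mar\v cenko--Pastur law for $\bX\bX^\top$.
\item[$(ii)$] Theorem \ref{t:hurst} removes four hypotheses from the discrete-time theorem of Abry et al.\ (2024): conditional Gaussianity, finiteness of the support of $\pi(dH)$, the bound $p=o(\sqrt N)$, and a polynomial lower bound on the growth of $a$.
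\end{itemize}
\end{remark}

\section{Applications}\label{s:app}

\subsection{Counting Hurst modes}

Suppose $\pi(dH)$ has finitely many atoms $\breve H_1<\hdots<\breve H_r$, with masses $\pi_1,\hdots,\pi_r$ adding up to one. Let $\Delta_{\min}$ be the smallest gap between them, with $\Delta_{\min}=\infty$ if $r=1$. The algorithm of Abry et al.\ (2025) starts from the graph that joins two log-eigenvalues when they differ by less than $\varepsilon$. Theorem \ref{t:hurst} leaves room for $o(p)$ stray log-eigenvalues, so we first prune this graph.

\begin{corollary}\label{c:modes}
Suppose $(W)$ and $(A1-A5)$ hold with $c\le1$ and with $\pi(dH)$ as above. Fix $0<\varepsilon<\Delta_{\min}/3$ and $0<\rho<\min_i\pi_i$. Delete from the graph all vertices of degree less than $\rho p$. With probability tending to one, exactly $r$ connected components remain. Ordered by their means, the $i$-th one has mean $\breve H_i+o_\bbP(1)$ and size $(\pi_i+o_\bbP(1))p$.
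\end{corollary}

\subsection{Horocycle flows and deterministic fractals}\label{s:horo}

Let $\Lambda$ be a lattice in $SL(2,\bbR)$. Right multiplication by $\alpha^{-1/2}\left(\begin{smallmatrix}\alpha&\beta\\0&1\end{smallmatrix}\right)$ makes $\Lambda\backslash SL(2,\bbR)$ a scale-invariant system. Its translation flow is the \textit{horocycle flow}, which is ergodic (Moore (1966)). Hence Theorem \ref{t:flow} applies to every centered $L^2$ observable, although each row of $\bX$ is determined by three real parameters.

This system also produces sources. Let $\zeta$ be one of the maps in the decomposition recalled in the proof of Lemma \ref{l:tameflow}. For $H\in(0,1)$, put
\[
X(t)=\operatorname{Re}\zeta(k_t),\qquad k_t(s)=(t-s)_+^{H-1/2}-(-s)_+^{H-1/2}.
\]
Since $U_gk_t=\alpha^{-H}(k_{g(t)}-k_{g(0)})$, a constant multiple of $X$ satisfies $(A1)$ and $(A2)$. For cocompact $\Lambda$ the flow has zero entropy (Gurevich (1961)), so the wavelet coefficients of $X$ are measurable with respect to their remote past. They violate the regularity condition of Merlev\`ede and Peligrad (2016), but Theorems \ref{t:main} and \ref{t:hurst} apply to them.

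\section{Conclusion and discussion}\label{s:conc}

For i.i.d.\ finite-variance self-similar sources satisfying $(A2)$, the e.s.d.\ of a WRM can be computed as though the sources were fBms. Consistency statements that depend only on this distribution therefore extend from the Gaussian model to the whole class.

Our results concern the e.s.d.\ only. They give no rates, and they do not control extreme eigenvalues or fluctuations. For this reason, we do not claim consistency of the unpruned algorithm of Abry et al.\ (2025) in this generality. Dependent sources and sources with infinite variance are also left open. It would be interesting to know which quantitative forms of $(A2)$ lead to a power saving in \eqref{e:deloc}.

\appendix

\section{A growth lemma in the affine group}

Put $\cG=[1,2]\times[0,1]\subset G$. A set is \textit{$r$-separated} if its points are at mutual distance at least $r$. For a bounded set $E$, let $\cN(E)$ be the largest size of a $1/N$-separated subset. A subset of that size is called a \textit{net} of $E$, and for $h\in E$ we let $[h]$ be a net point within $1/N$ of $h$. Replacing $1/N$ by $C/N$ changes $\cN(E)$ by a bounded factor. All group elements below lie in a fixed compact subset of $G$. On it, inversion and left and right multiplications are uniformly bi-Lipschitz.

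We use the following graph lemma (Sudakov et al.\ (2005); Tao and Vu (2006), Corollary 6.20).

\begin{lemma}\label{l:paths}
For every $\kappa>0$ there is $\kappa'>0$ with the following property. In a bipartite graph with $m$ vertices on each side and at least $\kappa m^2$ edges, one can select at least $\kappa'm$ vertices on each side so that any two selected vertices on opposite sides are joined by at least $\kappa'm^2$ walks of length three.
\end{lemma}

The next lemma says that a well-separated set with few left and right quotients clusters near a line. It is essential that $C_1$ does not depend on $K$.

\begin{lemma}\label{l:growth}
For every $\kappa\in(0,1)$ there is $C_1$ such that the following holds for all $K,N\ge C_1$. Let $A\subset\cG$ be $K/N$-separated, with $|A|\ge\kappa N$. Let $D_1\subset\cG^{-1}\cG$ and $D_2\subset\cG\cG^{-1}$ satisfy $\cN(D_1),\cN(D_2)\le N/\kappa$. Suppose every $A'\subset A$ has at least $\kappa|A'|^2$ pairs $(b,g)$ with $b^{-1}g\in D_1$, and at least $\kappa|A'|^2$ pairs with $gb^{-1}\in D_2$. Then at least $N/C_1$ points of $A$ lie within distance $C_1/K$ of one straight line.
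\end{lemma}

\begin{proof}
Implied constants depend only on $\kappa$, and $K,N$ are large in terms of $\kappa$. We may assume $|A|=\lceil\kappa N\rceil$.

\textit{Step 1: small quotient sets.} Apply Lemma \ref{l:paths} to the graph of pairs $(b,g)\in A^2$ with $b^{-1}g\in D_1$, and call the selected sets $B_1$ and $A_1$. Fix $(b,g)\in B_1\times A_1$. To a walk $b,g',b',g$ attach the points
\[
d_1=[b^{-1}g'],\qquad d_2=[b'^{-1}g'],\qquad d_3=[b'^{-1}g]
\]
of a net of $D_1$. They determine $g'$ and $b'$ up to $O(1/N)$, and hence exactly, by separation. So $\gtrsim N^2$ distinct triples satisfy $d_1d_2^{-1}d_3=b^{-1}g+O(1/N)$. There are $O(N^3)$ triples in all, and therefore $\cN(B_1^{-1}A_1)\lesssim N$. Repeat the argument inside $A_1$, using $D_2$ and reversing the order of multiplication. We obtain subsets $A_2,B_1,B_2$ of $A$, each of size $\gtrsim N$, with
\begin{equation}\label{e:doubling}
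\cN(B_1^{-1}A_2)\lesssim N,\qquad\cN(A_2B_2^{-1})\lesssim N .
\end{equation}

\textit{Step 2: the typical spacing.} For $g\in A_2$, let $g^*$ be a nearest other point of $A_2$. Let $r\ge K/N$ be a median of the distances $|g-g^*|$. We claim that
\begin{equation}\label{e:homog}
\textnormal{every disc of radius $r$ contains $O(1)$ points of $A_2$.}
\end{equation}
Suppose $E\subset B_1$ and $E'\subset A_2$, where one of the two sets has diameter at most $2r$ and the other is $r$-separated. If $b^{-1}g$ is known up to $1/N$, with $(b,g)\in E\times E'$, then the factor in the separated set is known up to $O(r)$. This leaves $O(1)$ choices for it, and then $O(1)$ choices for the other factor. By \eqref{e:doubling}, $|E||E'|\lesssim N$.

The points $g$ with $|g-g^*|\ge r$ form an $r$-separated subset of $A_2$ of size $\gtrsim N$. So every disc of radius $r$ contains $O(1)$ points of $B_1$. Hence $B_1$ also has an $r$-separated subset of size $\gtrsim N$, and a second use of $|E||E'|\lesssim N$ proves \eqref{e:homog}.

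\textit{Step 3: few nearest-neighbor quotients.} Let $A_3=\{g\in A_2:|g-g^*|\le r\}$, so that $|A_3|\ge|A_2|/2$. Let $S$ be a net of $B_1^{-1}A_2$. For $b\in B_1$ and $g\in A_3$, the net points $s=[b^{-1}g]$ and $s'=[b^{-1}g^*]$ satisfy
\begin{equation}\label{e:pairs}
|s-s'|\le C_2r,\qquad s^{-1}s'=g^{-1}g^*+O(1/N).
\end{equation}
Tile the plane by squares of side $2C_2r$. Call a tile \textit{heavy} if it and its eight neighbors together contain more than $M$ points of $S$, and \textit{light} otherwise. There are at most $9|S|/M$ heavy tiles. By \eqref{e:homog}, for a given $b$ each tile contains $[b^{-1}g]$ for only $O(1)$ points $g$. Thus $s$ lies in a heavy tile for $O(|B_1|N/M)$ pairs $(b,g)$.

Take $M$ to be a large constant. After discarding at most $|A_2|/8$ points of $A_3$, each remaining $g$ has at least $|B_1|/2$ choices of $b$ for which $s$ lies in a light tile. By separation, these choices give distinct pairs $(s,s')$. In total, there are at most $M|S|\lesssim N$ pairs in $S^2$ with $s$ in a light tile and $|s-s'|\le C_2r$. By \eqref{e:pairs}, the quotients $g^{-1}g^*$ of the remaining points are covered by $O(1)$ discs of radius $1/N$. The same argument with $A_2B_2^{-1}$ gives this conclusion for $g^*g^{-1}$, after discarding at most $|A_2|/8$ further points.

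\textit{Step 4: the line.} By the pigeonhole principle, there are $h_1=(\alpha_1,\beta_1)$ and $h_2=(\alpha_2,\beta_2)$ such that $\gtrsim N$ points $g=(\alpha,\beta)$ satisfy
\[
g^{-1}g^*=h_1+O(1/N),\qquad g^*g^{-1}=h_2+O(1/N).
\]
We may take $h_1$ to be one of the quotients $g^{-1}g^*$, so that $|(\alpha_1-1,\beta_1)|\gtrsim K/N$. For each of these points, $gh_1=h_2g+O(1/N)$. The first coordinates give $\alpha_2=\alpha_1+O(1/N)$. The second coordinates then give
\[
\beta_1\alpha+(1-\alpha_1)\beta=\beta_2+O(1/N).
\]
So all these points are within $O(1/K)$ of one line.
\end{proof}

\section{Correlations with affine copies of a template}

In this section time is rescaled by $N$. For $L\ge1$, let $\mathcal V_N(L)$ be the set of $v\in L^2(\bbR)$ such that
\[
\operatorname{supp}\widehat v\subset\{N/L\le|\omega|\le LN\},\qquad\|v\|\le L,\qquad\|t\,v'(t)\|\le LN .
\]
Fix a compact set $\mathcal K\subset G$. For $v\in\mathcal V_N(L)$, $y\in L^2(\bbR)$ and $g,g'\in\mathcal K$,
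\begin{equation}\label{e:basic}
\|U_gv-U_{g'}v\|\le CN|g-g'|,\qquad\int_{\mathcal K}|\ip y{U_gv}|^2dg\le\frac CN\|y\|^2,
\end{equation}
where $C=C(L,\mathcal K)$. The first bound follows from $\partial_\beta U_gv=-\alpha^{-1}U_gv'$ and $\partial_\alpha U_gv=-\alpha^{-1}U_g(v/2+tv')$. For the second, Plancherel's theorem gives
\[
\int_\bbR|\ip y{U_gv}|^2d\beta=\frac1{2\pi}\int|\widehat y(\omega)|^2\,\alpha|\widehat v(\alpha\omega)|^2d\omega .
\]
The integral of $\alpha|\widehat v(\alpha\omega)|^2$ over the relevant range of $\alpha$ is at most $C/|\omega|$, and it vanishes unless $|\omega|\ge N/C$. Combining the two bounds in \eqref{e:basic} on a slightly larger compact set, we get
\begin{equation}\label{e:cover}
\cN\big(\{g\in\mathcal K:|\ip y{U_gv}|\ge\varepsilon\}\big)\le C_\varepsilon N\qquad\textnormal{when }\|y\|\le L .
\end{equation}
The set in \eqref{e:cover} has measure $O(1/N)$. We now improve this to $o(1/N)$ for signals with a bounded empirical spectral density. Put $J=[-9,9]$.

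\begin{proposition}\label{p:inverse}
Let $y_N,v_N\in\mathcal V_N(L)$, with $\int_{\bbR\setminus[-1,2]}|v_N|^2\to0$. Suppose that, for every interval $I$ (bounded or not) and every $u\in\bbR$,
\begin{equation}\label{e:auto}
\int_Iy_N(s+u/N)\,\overline{y_N(s)}\,ds\to|I\cap J|\,\gamma(u),\qquad\gamma(u)=\int e^{iu\omega}\sigma(\omega)d\omega,
\end{equation}
where $\sigma\ge0$ is bounded and integrable. Then, for every $\varepsilon>0$, the set
\[
\Gamma_N=\{g\in\cG:|\ip{y_N}{U_gv_N}|\ge\varepsilon\}
\]
satisfies $\Leb(\Gamma_N)=o(1/N)$.
\end{proposition}

\begin{proof}
We drop the index $N$ from $y_N,v_N,\Gamma_N$. Constants may depend on $L$, $\sigma$ and $\varepsilon$.

\textit{Step 1: $\Gamma$ does not concentrate near a line.} Let $v^\circ=v\mathbf 1_{[-1,2]}$. Let $\rho\ge0$ be a smooth function supported in $[1/2,3]\times[-1,2]$. Expanding the square,
\[
\int\rho(g)\,|\ip y{U_gv^\circ}|^2dg=\iint\overline{v^\circ(t)}\,v^\circ(t')\,k_N(t,t')\,dt\,dt',
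\]
where the substitution $s=\alpha t'+\beta$ gives
\[
k_N(t'+u/N,t')=\iint\alpha\,\rho(\alpha,s-\alpha t')\,y(s+\alpha u/N)\,\overline{y(s)}\,ds\,d\alpha .
\]
For $t'\in[-1,2]$, only $s\in J$ contributes. By \eqref{e:auto}, for each $u$ this expression tends to
\[
k(u)=\int\alpha\,\rho(g)\,\gamma(\alpha u)\,dg .
\]
The convergence is uniform in $t'\in[-1,2]$, by equicontinuity. Moreover, $y$ is the second derivative of a function of norm at most $L^3/N^2$. Integrating by parts twice in $\alpha$ shows that $|k_N(t'+u/N,t')|\le C_\rho/(1+u^2)$. By dominated convergence and Schur's test, the kernel $k_N(t,t')-k(N(t-t'))$ defines an operator of norm $o(1/N)$ on $L^2[-1,2]$. Since $\widehat k(\omega)=2\pi\int\rho(g)\sigma(\omega/\alpha)dg$, we conclude that
\begin{equation}\label{e:macro}
\limsup_{N\to\infty}\ N\int\rho(g)\,|\ip y{U_gv^\circ}|^2dg\le2\pi L^2\|\sigma\|_\infty\int\rho(g)\,dg .
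\end{equation}

By \eqref{e:basic} and $\|v-v^\circ\|\to0$, for large $N$ each point of $\Gamma$ is the center of a disc of radius $1/(CN)$ on which $|\ip y{U_gv^\circ}|\ge\varepsilon/2$. Fix $\delta\in(0,1/10)$ and a grid of squares of side $\delta$. For each square meeting $\cG$, apply \eqref{e:macro} with $\rho=1$ on a neighborhood of the square and $\int\rho\le9\delta^2$. For large $N$, the square then contains at most $C\delta^2N$ points of any $1/N$-separated subset of $\Gamma$. The $\delta$-neighborhood of a line meets $O(1/\delta)$ of these squares. Hence, for large $N$,
\begin{equation}\label{e:strip}
\cN\big(\{g\in\Gamma:\operatorname{dist}(g,\ell)\le\delta\}\big)\le C_3\,\delta N\quad\textnormal{for every line }\ell,
\end{equation}
where $C_3$ does not depend on $\delta$.

\textit{Step 2: many popular quotients.} Put $\varepsilon'=\varepsilon^2/(2L^2)$, and let $A\subset\Gamma$ be finite. For suitable unimodular coefficients, the corresponding combination of the vectors $U_gv$, $g\in A$, has inner product at least $\varepsilon|A|$ with $y$. Its norm is thus at least $\varepsilon|A|/L$. The same holds for the vectors $U_g^{-1}y$, tested against $v$. Squaring,
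\begin{equation}\label{e:gram}
\sum_{b,g\in A}|\ip v{U_{b^{-1}g}v}|\ge2\varepsilon'|A|^2,\qquad\sum_{b,g\in A}|\ip y{U_{gb^{-1}}y}|\ge2\varepsilon'|A|^2 .
\end{equation}
Define
\[
D_1=\{h\in\cG^{-1}\cG:|\ip v{U_hv}|\ge\varepsilon'\},\qquad D_2=\{h\in\cG\cG^{-1}:|\ip y{U_hy}|\ge\varepsilon'\}.
\]
By \eqref{e:cover}, $\cN(D_1),\cN(D_2)\le CN$. By \eqref{e:gram}, each of the relations $b^{-1}g\in D_1$ and $gb^{-1}\in D_2$ holds for at least $(\varepsilon'/L^2)|A|^2$ pairs in $A^2$.

\textit{Step 3: $\Gamma$ is sparse at scale $1/N$.} We claim that, locally uniformly in $(u_1,u_2)\in\bbR^2$,
\begin{equation}\label{e:local}
\ip y{U_{(1+u_1/N,\,u_2/N)}\,y}\to\int_J\gamma(u_1s+u_2)\,ds .
\end{equation}
Up to a factor tending to one, the left side is $\int y(s+(u_1s+u_2)/N)\overline{y(s)}ds$. The part over $\bbR\setminus J$ vanishes in the limit, by \eqref{e:auto} with $u=0$. Split $J$ into intervals $I$ of equal length $\delta'$. On each one, replace $u_1s+u_2$ by its value $u_I$ at the midpoint. This changes the first factor of the integrand by at most
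\[
\int_{|t|\le|u_1|\delta'/N}|y'(s+u_I/N+t)|\,dt .
\]
Since $\|y'\|\le L^2N$ and the shifted intervals have bounded overlap for large $N$, the total error is $O(|u_1|\delta')$. Apply \eqref{e:auto} and let $\delta'\to0$. This proves pointwise convergence, and \eqref{e:basic} makes it locally uniform.

The function $\gamma$ is bounded and vanishes at infinity, so the limit in \eqref{e:local} vanishes at infinity too. Hence there is $K_0$ such that, for every fixed $K$ and all large $N$,
\[
|\ip y{U_{gb^{-1}}y}|\le\varepsilon'\qquad\textnormal{whenever }b,g\in\cG\textnormal{ and }K_0\le N|g-b|\le2K .
\]
By \eqref{e:gram}, a $K_0/N$-separated subset of $\Gamma$ inside a disc of radius $K/N$ then has at most $L^2/\varepsilon'$ points. So the part of $\Gamma$ in such a disc has measure at most $C_4/N^2$, where $C_4$ does not depend on $K$.

\textit{Step 4: conclusion.} Suppose $\Leb(\Gamma)\ge c_1/N$ along a subsequence, for some $c_1>0$. Fix $K$, and let $A$ be a maximal $K/N$-separated subset of $\Gamma$. By Step 3, $|A|\ge c_1N/C_4$ for large $N$ in the subsequence. By Step 2, Lemma \ref{l:growth} applies with a $\kappa$ that does not depend on $K$. Combining it with \eqref{e:strip} for $\delta=C_1/K$ gives $1/C_1\le C_3C_1/K$. This is false for large $K$.
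\end{proof}

We now pass to random signals. The next lemma uses stationarity only.

\begin{lemma}\label{l:stat}
Let $T_t$ be a measurable probability-preserving flow with invariant $\sigma$-field $\cI$, and let $x(t)=x(0)\circ T_t$ be complex-valued and square integrable. Suppose
\[
\bbE\big[x(u)\overline{x(0)}\mid\cI\big]=\int e^{iu\omega}\sigma(\omega)d\omega,\qquad u\in\bbR,
\]
where the random function $\sigma\ge0$ is bounded by a constant and vanishes outside a fixed compact subset of $\bbR\setminus\{0\}$. Let $F\in\mathcal S_0$ and $w_N=\sum_{k=1}^N\nu_kF(\cdot-k)$, where $(\nu_k)$ is a deterministic real unit vector that may depend on $N$. Then, for every $\varepsilon>0$,
\[
\int_\cG\bbP\Big(|\ip x{U_{(\alpha,N\beta)}w_N}|\ge\varepsilon\sqrt N\Big)\,d\alpha\,d\beta=o(1/N).
\]
\end{lemma}

\begin{proof}
Put $v_N(t)=\sqrt Nw_N(Nt)$. By the Cauchy--Schwarz inequality, $|w_N(t)|^2\le C\sum_k\nu_k^2|F(t-k)|$, and similarly for $w_N'$. So $v_N\in\mathcal V_N(L)$ for a fixed $L$, and $\int_{\bbR\setminus[-1,2]}|v_N|^2\to0$. Also,
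\[
N^{-1/2}\ip x{U_{(\alpha,N\beta)}w_N}=\ip{x(N\cdot)}{U_gv_N},\qquad g=(\alpha,\beta).
\]
The process $x(N\cdot)$ has spectral density at most $C/N$. Hence the part of the last integral over $\bbR\setminus J$ has second moment $o(1/N)$, uniformly in $g\in\cG$. Put $z_N=x(N\cdot)\mathbf 1_J$. By Chebyshev's inequality and Fubini's theorem, it suffices to show that $\bbE m_N\to0$, where
\[
m_N=N\Leb\{g\in\cG:|\ip{z_N}{U_gv_N}|\ge\varepsilon/2\}.
\]
By \eqref{e:basic}, $m_N\le C\|z_N\|^2$, and these ergodic averages are uniformly integrable. So it is enough to prove that $m_N\to0$ a.s.

By the ergodic theorem and Fubini's theorem, almost surely $z_N$ satisfies \eqref{e:auto} for all intervals $I$, for $u=0$ and for a.e.\ $u$. Fix such a sample point. Choose $\chi\in\mathcal S_0$ with $\widehat\chi=1$ on the support of $\sigma$, and set $y_N=N\chi(N\cdot)*z_N$. Then $y_N\in\mathcal V_N(L)$ for all $N$, after enlarging $L$ by an amount that depends on the sample point.

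The quantity $\|y_N-z_N\|^2$ is the integral of $u\mapsto\ip{z_N(\cdot+u/N)}{z_N}$ against a fixed measure, which is $\delta_0$ plus an integrable density. By dominated convergence, it tends to $|J|\int|\widehat\chi-1|^2\sigma=0$. So $y_N$ satisfies \eqref{e:auto} for a.e.\ $u$, and hence for every $u$, by \eqref{e:basic}. Proposition \ref{p:inverse}, with $\varepsilon/4$ in place of $\varepsilon$, gives $m_N\to0$.
\end{proof}

\section{From scale invariance to delocalization}

The following definition lists what the random matrix argument needs.

\begin{definition}
Let $\theta$ be a random element and let $\xi=(\xi_k)_{k\in\bbZ}$ be a real sequence with $\bbE[\xi_k\mid\theta]=0$ and $\bbE[\xi_k\xi_{k+h}\mid\theta]=\gamma_\theta(h)$. The pair $(\theta,\xi)$ is \textit{tame} if:
\begin{itemize}
\item[$(T1)$] $|\gamma_\theta(h)|\le\bar\gamma(h)$ for a deterministic summable sequence $\bar\gamma$;
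\item[$(T2)$] $N^{-1}\sum_{k=1}^N\xi_k\xi_{k+h}\to\gamma_\theta(h)$ in $L^1$, for each $h$;
\item[$(T3)$] relation \eqref{e:deloc} holds for each $\varepsilon>0$.
\end{itemize}
\end{definition}

In a scale-invariant system, every map $T_b$, $b\ne0$, has the same invariant $\sigma$-field $\cI$ as the whole flow. Indeed, a $T_b$-invariant $L^2$ function is an orthogonal sum of eigenfunctions of the flow. If one of them had a nonzero frequency, its dilates would give uncountably many distinct frequencies, which is impossible in a separable space. So discrete and continuous ergodic averages have the same limits.

A source satisfying $(A1)$ defines a scale-invariant system. Namely, regard $X$ as an element of $L^2_{\rm loc}(\bbR)$ modulo constants, and put $\tau_g(H,X)=(H,\alpha^{-H}X\circ g)$. Increments of $X$ are random variables on this space, being mean-square limits of local averages. For a measure $m$ of total mass zero with $\int(1+|t|)\,|m|(dt)<\infty$, write $X[m]=\int X\,dm$. We identify a function $w$ with the measure $w(t)dt$. The spectral form of the fBm covariance is
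\begin{equation}\label{e:spec}
\bbE\big[X[m]\,\overline{X[m']}\mid\cH\big]=\int\widehat m\,\overline{\widehat{m'}}\,s_\cH\,d\omega,\qquad s_H(\omega)=\frac{\Gamma(2H+1)\sin(\pi H)}{2\pi\,|\omega|^{2H+1}} .
\end{equation}

\begin{lemma}\label{l:tame}
Suppose $(A1)$ and $(A2)$ hold, and let $F\in\mathcal S_0$ be real. For $\xi_k=X[F(\cdot-k)]$, the pair $(\cH,\xi)$ is tame.
\end{lemma}

\begin{proof}
By the ergodic theorem, $(A2)$ is equivalent to $\bbE[X(1)^2\mid\cI]=1$. Translations form a normal subgroup of $G$, so each $\tau_g$ preserves $\cI$. Also, $\cH$ is $\cI$-measurable. Composing with $\tau_g$ gives
\[
\bbE\big[(X(\alpha+\beta)-X(\beta))^2\mid\cI\big]=\alpha^{2\cH}.
\]
By polarization, \eqref{e:spec} remains true when we condition on $\cI$ instead of $\cH$. The ergodic theorem now gives $(T2)$. The functions $|\widehat F|^2s_H$ have a common compact support and second derivatives bounded uniformly in $H$. This gives $(T1)$.

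For $(T3)$, take any sequence of unit vectors and define $w_N$ as in Lemma \ref{l:stat}, so that $\sum_k\nu_k\xi_k=X[w_N]$. Choose a real even $\chi\in\mathcal S_0$ with $\widehat\chi=1$ on $\alpha^{-1}\operatorname{supp}\widehat F$ for all $\alpha\in[1,2]$. The process $x(t)=X[\chi(\cdot-t)]$ satisfies the hypothesis of Lemma \ref{l:stat}, with $\sigma=|\widehat\chi|^2s_\cH$. For $(\alpha,\beta)\in\cG$ and $h=(\alpha,N\beta)$,
\[
\ip x{U_hw_N}=X[U_hw_N]=\alpha^{\cH+1/2}\,X[w_N]\circ\tau_h .
\]
Since $\alpha\ge1$ and $\tau_h$ preserves probability,
\[
\bbP\big(|X[w_N]|\ge\varepsilon\sqrt N\big)\le\bbP\big(|\ip x{U_hw_N}|\ge\varepsilon\sqrt N\big).
\]
Integrate over $\cG$, which has measure one, and apply Lemma \ref{l:stat}.
\end{proof}

\begin{lemma}\label{l:tameflow}
In the setting of Theorem \ref{t:flow}, $f$ is an $L^2$ limit of functions $f'$ for which $(f'\circ T_k)_k$ is tame, with $\theta$ constant.
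\end{lemma}

\begin{proof}
Let $H^2_\pm\subset L^2(\bbR)$ consist of the functions with Fourier support in $\pm[0,\infty)$. We use the theorem of Gelfand and Naimark (1947); see also Folland (1995), Chapters 6--7. It states that $U$ acts irreducibly and inequivalently on $H^2_+$ and $H^2_-$, and that every strongly continuous unitary representation of $G$ on a separable space with no nonzero translation-invariant vector is a direct sum of copies of these two.

By ergodicity, this applies to the centered $L^2$ functions on the system. Each summand is the range of a map $\zeta$ on $L^2(\bbR)$ that is isometric on one of $H^2_\pm$, vanishes on the other, and satisfies
\begin{equation}\label{e:inter}
\zeta(U_gw)=\zeta(w)\circ\tau_g .
\end{equation}
The map $w\mapsto\overline{\zeta(\bar w)}$ has the same properties. Since $\mathcal S_0$ is dense in $L^2(\bbR)$, $f$ is a limit of real finite sums $f'=\sum_l\zeta_l(F_l)$, with $F_l\in\mathcal S_0$ and maps $\zeta_l$ of this kind.

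By Schur's lemma, $\zeta_l^*\zeta_{l'}$ is scalar on each of $H^2_\pm$. So the autocovariance of $f'$ is a Schwartz function, which gives $(T1)$. Ergodicity of $T_1$ gives $(T2)$. Property \eqref{e:deloc} is stable under finite sums, so we need only check it for one term $\zeta(F)$. Take $\chi$ and $h$ as in the previous proof, and put $x(t)=\zeta(\chi)\circ T_t$. Its spectral density is bounded and compactly supported away from zero. By \eqref{e:inter},
\[
\ip x{U_h\overline{w_N}}=\zeta(U_hw_N)=\zeta(w_N)\circ\tau_h .
\]
The right side has the law of $\zeta(w_N)=\sum_k\nu_k\,\zeta(F)\circ T_k$. Lemma \ref{l:stat}, applied to $\overline F$, completes the proof.
\end{proof}

\section{Gaussian replacement}

The \textit{Gaussian counterpart} of $(\theta,\xi)$ is a sequence $\widetilde\xi$ which, given $\theta$, is centered Gaussian with autocovariance $\gamma_\theta$ and independent of $\xi$. If $(\theta,\xi)$ is tame, so is $(\theta,\widetilde\xi)$: the averages in $(T2)$ have conditional variance $O(1/N)$, and the sums in $(T3)$ have uniformly Gaussian tails.

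\begin{proposition}\label{p:replace}
Let $(\theta,\xi)$ be tame, and fix $c_0\ge1$. From $p$ independent copies of $(\theta,\xi,\widetilde\xi)$, form the $p\times N$ matrices $\bX$ and $\widetilde\bX$ with rows $N^{-1/2}(\xi_k)_{k=1}^N$ and $N^{-1/2}(\widetilde\xi_k)_{k=1}^N$. Then, as $N\to\infty$,
\[
\bbE\,d\big(\mu_{\bP\bX\bX^\top\bP^\top},\,\mu_{\bP\widetilde\bX\widetilde\bX^\top\bP^\top}\big)\to0,
\]
uniformly over $1\le p\le c_0N$ and deterministic $p\times p$ matrices $\bP$ with $\|\bP\|\le c_0$.
\end{proposition}

\begin{proof}
By rescaling, assume $\|\bP\|\le1$. In this proof, $K=1+\sum_h\bar\gamma(h)$, and $\eta\ge2c_0K$ is fixed. Constants $C$ depend only on $K$ and $c_0$, and not on $\eta$.

\textit{Step 1: three bounds.} Let $x$ be a row of either $\bX$ or $\widetilde\bX$, written as a column. Put
\[
\Sigma=\bbE[xx^\top\mid\theta]\le(K/N)I,\qquad\Lambda(A)=x^\top Ax-\tr\Sigma A,\qquad E=\{\|x\|^2\le2K\}.
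\]
By $(T2)$, $\bbE[(1+\|x\|^2)\mathbf 1_{E^c}]\to0$. For a unit vector $\nu$,
\[
\bbE[(\nu^\top x)^4\mathbf 1_E]\le\varepsilon^2K/N+4K^2\,\bbP(|\nu^\top x|\ge\varepsilon).
\]
By $(T3)$, the left side is $o(1/N)$ uniformly in $\nu$. The spectral theorem and Minkowski's inequality give, for deterministic symmetric $A$,
\begin{equation}\label{e:ab}
\bbE|\Lambda(A)|\le\frac{2K}N\|A\|_1,\qquad\bbE[\Lambda(A)^2\mathbf 1_E]\le o(1/N)\,\|A\|_1^2 .
\end{equation}
Also, uniformly over symmetric Toeplitz matrices $T=(t(k-l))$ with $|t(h)|\le c_0\bar\gamma(h)$,
\begin{equation}\label{e:toep}
\bbE\big|\Lambda\big((\eta+T)^{-1}\big)\big|\to0 .
\end{equation}
To see this, truncate the Neumann series and the sequence $t$, at an arbitrarily small cost in operator norm. A fixed power of a banded Toeplitz matrix is banded Toeplitz up to a matrix of bounded rank and norm. So \eqref{e:toep} follows from $(T2)$ and \eqref{e:ab}.

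\textit{Step 2: removing a row.} For the rest of the proof, let $\bX$ have independent rows $x_j$, where each $(\theta_j,x_j)$ has either of the two laws. Write $\Sigma_j$ for the conditional covariances. For a deterministic $0\le S\le I$, put $M=\bX^\top S\bX$ and $R=(M+\eta)^{-1}$. Let $(\theta,x)$ be independent of all rows, and define
\[
\Delta_N=\sup\bbE|\Lambda(R)|<\infty .
\]
The supremum is over $p\le c_0N$, over $S$, and over all choices of the laws.

Put $s_j=S_{jj}$ and
\[
u_j=s_j^{-1/2}\sum_{k\ne j}S_{jk}x_k,\qquad w_j=\sqrt{s_j}\,x_j+u_j,\qquad M_j=M-w_jw_j^\top,\qquad R_j=(M_j+\eta)^{-1},
\]
with $u_j=0$ if $s_j=0$. Then $M_j=\bX^\top S'\bX$, where the Schur complement $S'$ satisfies $0\le S'\le I$ and has zero $j$-th row and column. So $M_j$ does not involve $x_j$. Moreover,
\[
M=\sum_j\sqrt{s_j}\,w_jx_j^\top,\qquad\|R-R_j\|_1\le1,\qquad\bbE\|u_j\|^2\le K,
\]
where the last bound uses $S^2\le S$. Define
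\[
q_j=w_j^\top R_jw_j,\qquad q_j^0=s_j\tr\Sigma_jR_j+u_j^\top R_ju_j,\qquad b_j=\frac1{1+q_j},\qquad b_j^0=\frac1{1+q_j^0}.
\]
Since $\bbE(x_j^\top R_ju_j)^2\le K^2/N$,
\begin{equation}\label{e:q}
\bbE|q_j-q_j^0|\le\Delta_N+o(1).
\end{equation}

\textit{Step 3: $\Delta_N\to0$ for large $\eta$.} The Efron--Stein inequality, applied conditionally on $(\theta,x)$, and \eqref{e:ab} give
\[
\bbE[\Lambda(R-\bbE R)^2\mathbf 1_E]\le\sum_j\bbE[\Lambda(R-R_j)^2\mathbf 1_E]=o(1).
\]
On $E^c$, use $|\Lambda(A)|\le\|A\|(\|x\|^2+K)$. Thus $\bbE|\Lambda(R-\bbE R)|\to0$, and it remains to treat $\Lambda(\bbE R)$.

By the Sherman--Morrison formula,
\[
I-\eta\,\bbE R=\bbE[RM]=\sum_j\sqrt{s_j}\,\bbE\big[b_jR_jw_jx_j^\top\big].
\]
Since $\|b_jR_jw_j\|\le1$, we have
\[
\big\|(b_j-b_j^0)R_jw_jx_j^\top\big\|_1\le\min\big\{|q_j-q_j^0|,\ \|x_j\|+\|u_j\|\big\}\,\|x_j\| .
\]
Use the first bound when $\|x_j\|^2\le2K$, and the second otherwise. By \eqref{e:q}, replacing $b_j$ by $b_j^0$ costs $C\Delta_N+o(1)$ in trace norm for each $j$. After this replacement, conditioning on $\theta_j$ and the other rows turns the $j$-th term into $s_j\bbE[b_j^0R_j\Sigma_j]$. Replacing $b_j^0R_j$ by $b_jR$ costs another $C\Delta_N+o(1)$. Therefore
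\begin{equation}\label{e:self}
\big\|I-\eta\,\bbE R-\bbE[RT]\big\|_1\le N\big(C\Delta_N+o(1)\big),\qquad T=\sum_js_jb_j\Sigma_j\ge0 .
\end{equation}
The identity $b_j=1-w_j^\top Rw_j$ shows that $s_jb_j=Q_{jj}$, where
\[
Q=S-S\bX R\bX^\top S=\eta\,S^{1/2}\big(S^{1/2}\bX\bX^\top S^{1/2}+\eta\big)^{-1}S^{1/2},\qquad0\le Q\le I .
\]
So $T$ is Toeplitz, with $t(h)=N^{-1}\sum_jQ_{jj}\gamma_{\theta_j}(h)$ and $|t(h)|\le c_0\bar\gamma(h)$. Resampling one pair $(\theta_j,x_j)$ changes $Q$ by a matrix of rank at most two. Hence it changes $t(h)$ by at most $4\bar\gamma(h)/N$. By the Efron--Stein inequality,
\[
\bbE\|T-\bbE T\|\le\sum_h\bbE|t(h)-\bbE t(h)|\le CN^{-1/2}.
\]
Combining this with \eqref{e:self},
\[
\big\|\bbE R-(\eta+\bbE T)^{-1}\big\|_1\le N\big(C\Delta_N/\eta+o(1)\big).
\]
All the estimates are uniform over the choices in the definition of $\Delta_N$. So \eqref{e:ab} and \eqref{e:toep} give $\Delta_N\le C\Delta_N/\eta+o(1)$. Thus $\Delta_N\to0$ for every $\eta\ge\eta_0$, where $\eta_0$ is a constant.

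\textit{Step 4: replacement.} Take $S=\bP^\top\bP$, and replace the rows by their Gaussian counterparts one at a time. We have
\[
\log\det(M+\eta)=\log\det(M_j+\eta)+\log(1+q_j),
\]
and the $j$-th replacement leaves $M_j$ and $q_j^0$ unchanged. By \eqref{e:q}, each replacement changes the log-determinant by $o(1)$ in $L^1$. Writing $\mu$ and $\widetilde\mu$ for the two e.s.d.s, we obtain
\[
\bbE\Big|\int\log(\lambda+\eta)\,(\mu-\widetilde\mu)(d\lambda)\Big|\to0,\qquad\eta\ge\eta_0 .
\]
The functions $\log\{(\lambda+\eta)/(\lambda+\eta_0)\}$, $\eta\ge\eta_0$, span a dense subspace of $C_0[0,\infty)$. Indeed, a signed measure annihilating them has a Stieltjes transform that vanishes on a half-line, so it is zero. The expected first moments of $\mu$ and $\widetilde\mu$ are at most $K$. Tightness and the Arzel\`a--Ascoli theorem now give $\bbE\,d(\mu,\widetilde\mu)\to0$.
\end{proof}

We also need a perturbation bound. Suppose the entries of $\sqrt N\bX$ and $\sqrt N\bX'$ have bounded second moments, and that their differences have second moments at most $\delta^2$. By Lidskii's inequality and the Cauchy--Schwarz inequality,
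\begin{equation}\label{e:pert}
\bbE\,d\big(\mu_{\bP\bX\bX^\top\bP^\top},\mu_{\bP\bX'\bX'^\top\bP^\top}\big)\le\frac{\|\bP\|^2}p\,\bbE\|\bX\bX^\top-\bX'\bX'^\top\|_1\le C\|\bP\|^2\delta .
\end{equation}

\section{Proofs of the main results}

\noindent{\sc Proof of Theorem \ref{t:main}}: By conditioning on $\bP(n)$, we may assume it is deterministic and bounded. Define
\[
m_a=\sum_{\ell\in\bbZ}\Big(\int\phi(at-\ell)\psi(t)\,dt\Big)\,\delta_{\ell/a}.
\]
By $(W)$, these measures have mass zero, bounded total variation and a common compact support. They converge weakly to $\psi(t)dt$ as $a\to\infty$. The $k$-th wavelet coefficient of $X$ is $a^{1/2}\int X(a(s+k))\,m_a(ds)$. By \eqref{e:ss} and given $\cH$, the sequence of coefficients has the law of
\begin{equation}\label{e:coef}
\Big(a^{\cH+1/2}\,X[m_a]\circ T_k\Big)_k .
\end{equation}
The same is true for fBm.

Multiply $\widehat{m_a}$ by a smooth even cutoff supported in $\bbR\setminus\{0\}$. By \eqref{e:spec} and dominated convergence, for each $\delta>0$ this gives a real $F\in\mathcal S_0$ with $\bbE(X[m_a]-X[F])^2\le\delta^2$. The error is the same for fBm. By Lemma \ref{l:tame}, the sequence $(X[F]\circ T_k)_k$ is tame with $\theta=\cH$. For fixed $a$, it stays tame after multiplication by the bounded factor $a^{\cH+1/2}$. Proposition \ref{p:replace} and \eqref{e:pert} prove $(i)$, on letting $\delta\to0$.

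If $a\to\infty$, then $X[m_a]\to X[\psi]$ in $L^2$, because the covariance of $X$ is continuous. Approximating $\psi$ by $F$ in the same way proves $(ii)$. \hfill$\Box$

\medskip

\noindent{\sc Proof of Theorem \ref{t:flow}}: Take $f'$ as in Lemma \ref{l:tameflow}, within $\delta$ of $f$ in $L^2$. Couple the two Gaussian sequences so that they have the joint covariance of $(f\circ T_k,f'\circ T_k)_k$. Apply Proposition \ref{p:replace} to $f'$, use \eqref{e:pert} on both sides, and let $\delta\to0$. \hfill$\Box$

\medskip

\noindent{\sc Proof of Theorem \ref{t:hurst}}: By $(A5)$ and the min-max principle, $\bP(n)$ preserves the rank and moves all finite $\widehat H_\ell$ by $o_\bbP(1)$, uniformly in $\ell$. Both sides of \eqref{e:hurst} are monotone in $h$, and the right side is continuous at non-atoms. So we may assume $\bP(n)=I$. We must count the eigenvalues of $\W_n$ above $a^{2h+1}$.

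\textit{Upper bound.} The count is at most $N$, by the rank. Fix $\delta>0$. By \eqref{e:coef}, the principal submatrix indexed by $\{i:\cH_i\le h-\delta\}$ has expected trace at most $Cp\,a^{2h+1-2\delta}$. So it has $o_\bbP(p)$ eigenvalues above $a^{2h+1}$. By interlacing, the count is at most $\#\{i\le p:\cH_i>h-\delta\}+o_\bbP(p)$. Apply the law of large numbers and let $\delta\to0$.

\textit{Lower bound.} Take $b>0$ smaller than the right side of \eqref{e:hurst}; if there is none, we are done. Choose a compact interval $I\subset(0,1)$ with $\min I>h$ and $\bbP(\cH\in I)>b$. Consider the first $q=\lfloor bp\rfloor$ sources whose exponents lie in $I$. With probability tending to one, their indices are at most $p$. They are i.i.d., and their law satisfies $(A1)$ and $(A2)$. Since $bc<1$, there is $\delta>0$ with $q\le(1-2\delta)N$ for large $n$. Let $\mathbf V_n$ be the $q\times q$ WRM of these sources, each divided by $a^{\cH_i+1/2}$. We claim that
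\begin{equation}\label{e:noatom}
\lim_{\kappa\downarrow0}\ \limsup_{n\to\infty}\ \bbE\,\mu_{\mathbf V_n}([0,\kappa])=0 .
\end{equation}

By Theorem \ref{t:main}$(ii)$ and \eqref{e:pert}, it suffices to prove this for the Gram matrix $\widetilde{\mathbf V}_n$ of the conditionally Gaussian rows $N^{-1/2}(B_i[\psi(\cdot-k)])_{k=1}^N$. By \eqref{e:spec}, uniformly over exponents in $I$, the covariance of a row dominates $1/(CN)$ times the Toeplitz matrix with symbol $|\widehat\psi|^2$ on $[-\pi,\pi]$. This symbol is analytic and not identically zero, so it is positive a.e. By Szeg\H o's theorem, the e.s.d.\ of that Toeplitz matrix converges to the distribution of its symbol (Grenander and Szeg\H o (1958)). Hence, for some $\kappa_0>0$ and large $N$, at most $\delta N$ eigenvalues of the row covariance lie below $\kappa_0/N$.

The orthogonal complement of the other $q-1$ rows therefore contains a subspace of dimension $\lceil\delta N\rceil$ on which this covariance is at least $\kappa_0/N$. So the squared distance from a row to the span of the others stochastically dominates $(\kappa_0/N)\chi^2_{\lceil\delta N\rceil}$. The diagonal entries of $\widetilde{\mathbf V}_n^{-1}$ are the reciprocals of these squared distances. Thus $\bbE\tr\widetilde{\mathbf V}_n^{-1}\le Cq$, which proves \eqref{e:noatom}.

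By \eqref{e:noatom}, all but $o_\bbP(q)$ eigenvalues of $\mathbf V_n$ exceed $a^{h-\min I}$. Restoring the factors $a^{\cH_i+1/2}$ multiplies each ordered eigenvalue by at least $a^{2\min I+1}$. By interlacing, $\W_n$ has at least $(b-o_\bbP(1))p$ eigenvalues above $a^{2h+1}$. This proves \eqref{e:hurst}. The last assertion of the theorem follows, on taking $h<0$ when $c>1$. \hfill$\Box$

\medskip

\noindent{\sc Proof of Corollary \ref{c:modes}}: Take $\delta>0$ with $2\delta<\varepsilon$ and $3\varepsilon+2\delta<\Delta_{\min}$. By Theorem \ref{t:hurst}, the log-eigenvalues within $\delta$ of $\breve H_i$ form a clique of size $(\pi_i+o_\bbP(1))p$, and only $o_\bbP(p)$ vertices lie outside these cliques. So, with probability tending to one, the cliques survive the pruning and every survivor is adjacent to one of them. A survivor adjacent to the $i$-th clique is within $\varepsilon+\delta$ of $\breve H_i$. Hence survivors attached to different cliques are more than $\varepsilon$ apart. There are thus $r$ components, of the stated sizes, with means within $\delta+o_\bbP(1)$ of the modes. Finally, $\delta$ can be taken arbitrarily small. \hfill$\Box$

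\medskip

\noindent{\sc Proof of Proposition \ref{p:sharp}}: Here the wavelet coefficients of a source are $2^{-1/2}(X(2k)-X(2k+1))$.

For $(i)$, put $V=\frac12\bbE[X(1)^2\mid\cI]$. Since $(A2)$ fails, $V$ is not a.s.\ equal to $1/2$. The diagonal entries of $\W_n$ are i.i.d.\ and converge in $L^1$ to copies of $V$. Let $\mathbf O_n$ be the off-diagonal part of $\W_n$. Replace $m_2$ by a filter $F\in\mathcal S_0$ with $L^2$ error at most $\delta$, as in the proof of Theorem \ref{t:main}. The new rows satisfy $(T1)$, which needs only \eqref{e:spec}. So each new off-diagonal entry has second moment at most $C_\delta/N$. By \eqref{e:pert},
\[
p^{-1}\bbE\|\mathbf O_n\|_1\le C\delta+\sqrt{C_\delta c}\,.
\]
Hence, for small $c$ and large $n$, $\mu_{\W_n}$ is arbitrarily close in expected distance to the law of $V$. In the same way, $\mu_{\widetilde\W_n}$ is close to $\delta_{1/2}$. So \eqref{e:main} fails.

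For $(ii)$, let the increments of $X$ be the stationary $\pm1$ process generated by the Rudin--Shapiro sequence. It is ergodic, centered and uncorrelated (Queff\'elec (2010)), and it has at most $8m$ words of length $m$ (Allouche and Shallit (1993)). So a row of wavelet coefficients takes at most $16N$ values. By concavity, the expected number of distinct rows is at most
\[
16N\Big(1-\Big(1-\frac1{16N}\Big)^p\Big)\sim32\,(1-e^{-1/32})\,p,
\]
and $32(1-e^{-1/32})<1$. Thus $\bbE\,\mu_{\W_n}(\{0\})$ is bounded away from zero. For Brownian sources the coefficients are i.i.d.\ Gaussian, and the limit is a Mar\v cenko--Pastur law with ratio $1/2$, which has no mass near zero. \hfill$\Box$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abry, P., Didier, G., Orejola, O. and Wendt, H. (2024). On the empirical spectral distribution of large wavelet random matrices based on mixed-Gaussian fractional measurements in moderately high dimensions. arXiv:2401.02815.

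Abry, P., Didier, G., Orejola, O. and Wendt, H. (2025). A spectral clustering-type algorithm for the consistent estimation of the Hurst distribution in moderately high dimensions. arXiv:2501.18115.

Adamczak, R. (2011). On the Marchenko--Pastur and circular laws for some classes of random matrices with dependent entries. \textit{Electron. J. Probab.} 16.

Allouche, J.-P. and Shallit, J. (1993). Complexit\'e des suites de Rudin--Shapiro g\'en\'eralis\'ees. \textit{J. Th\'eor. Nombres Bordeaux} 5.

Bai, Z. and Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. \textit{Statist. Sinica} 18.

Banna, M., Dabo, I.-M. and Merlev\`ede, F. (2026). Spectral universality for matrices with non-linear correlated entries. arXiv:2609.39793.

Banna, M., Merlev\`ede, F. and Peligrad, M. (2015). On the limiting spectral distribution for a large class of symmetric random matrices with correlated entries. \textit{Stochastic Process. Appl.} 125.

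Breuillard, E. and Green, B. (2012). Approximate groups III: the unitary case. \textit{Turkish J. Math.} 36.

Chatterjee, S. (2006). A generalization of the Lindeberg principle. \textit{Ann. Probab.} 34.

Elekes, G. (1997). On linear combinatorics I. Concurrency: an algebraic approach. \textit{Combinatorica} 17.

Folland, G. B. (1995). \textit{A Course in Abstract Harmonic Analysis}. CRC Press.

Gelfand, I. M. and Naimark, M. A. (1947). Unitary representations of the group of linear transformations of the straight line. \textit{Dokl. Akad. Nauk SSSR} 55.

Grenander, U. and Szeg\H o, G. (1958). \textit{Toeplitz Forms and Their Applications}. University of California Press.

Gurevich, B. M. (1961). The entropy of horocycle flows. \textit{Dokl. Akad. Nauk SSSR} 136.

Merlev\`ede, F. and Peligrad, M. (2016). On the empirical spectral distribution for matrices with long memory and independent rows. \textit{Stochastic Process. Appl.} 126; arXiv:1406.1216.

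Moore, C. C. (1966). Ergodicity of flows on homogeneous spaces. \textit{Amer. J. Math.} 88.

Pajor, A. and Pastur, L. (2009). On the limiting empirical measure of eigenvalues of the sum of rank one matrices with log-concave distribution. \textit{Studia Math.} 195.

Petridis, G., Roche-Newton, O., Rudnev, M. and Warren, A. (2022). An energy bound in the affine group. \textit{Int. Math. Res. Not.}; arXiv:1911.03401.

Pipiras, V. and Taqqu, M. S. (2017). \textit{Long-Range Dependence and Self-Similarity}. Cambridge University Press.

Queff\'elec, M. (2010). \textit{Substitution Dynamical Systems: Spectral Analysis}, 2nd ed. Springer.

Solymosi, J. (2005). On sum-sets and product-sets of complex numbers. \textit{J. Th\'eor. Nombres Bordeaux} 17.

Sudakov, B., Szemer\'edi, E. and Vu, V. (2005). On a question of Erd\H os and Moser. \textit{Duke Math. J.} 129.

Tao, T. (2008). Product set estimates for non-commutative groups. \textit{Combinatorica} 28.

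Tao, T. and Vu, V. (2006). \textit{Additive Combinatorics}. Cambridge University Press.

Yaskov, P. (2016). Necessary and sufficient conditions for the Marchenko--Pastur theorem. \textit{Electron. Commun. Probab.} 21; arXiv:1511.02711.

\endgroup

\end{document}
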